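# Reachability without convergence: constrained simulated annealing with fixed-radius steps on regular equality-constrained problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Constrained simulated annealing (CSA) descends a penalty function in the problem variables and ascends it in the penalties. Its theory has been developed for finite spaces, although it is run on continuous problems. We analyze it in continuous space, with $n$ variables, $m<n$ equality constraints, uniform steps of fixed radius, and integer penalties with a large cap. We assume a connected feasible set, no infeasible traps, and nondegenerate constrained local minima with positive, noninteger penalty thresholds. For temperatures $T_k$ decreasing to zero, the behavior of CSA is then decided by the series $\sum_k k^{2/(n+m)-1}T_k\log k$. If it converges, CSA converges almost surely to a constrained local minimum, and each one is the limit with positive probability. If it diverges, CSA returns forever to every neighborhood of every constrained local minimum. Hence, when a nonglobal minimum exists, no such schedule gives convergence to the global minimum, yet polynomial cooling suffices to reach it, whatever the barrier heights. On these problems the mixing time at a small fixed temperature is of order $(T\log(1/T))^{-(n+m)/2}$, and every constrained local minimum keeps a stationary weight bounded away from zero.

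**Keywords** Asymptotic convergence · Asymptotic reachability · Constrained local minimum · Cooling schedule · Dynamic penalty methods · Simulated annealing

## 1 Problem definition

We consider the *continuous equality-constrained problem*

$$(P_c):\qquad \min_{x\in X} f(x)\quad\text{subject to}\quad h(x)=0, \tag{1}$$

where $X\subset\mathbb R^n$ is compact and convex with nonempty interior, $f$ and $h=(h_1,\dots,h_m)$ are continuous, and $1\le m<n$. The feasible set $M=\{x\in X:h(x)=0\}$ is assumed nonempty. We fix a step radius $r>0$, write $B(x,r)$ for the open Euclidean ball, and put

$$\nu=(n+m)/2.$$

**Definition 1** A point $z\in M$ is a *constrained local minimum* (CLM) if it minimizes $f$ on $M\cap B(z,r)$. It is a *constrained global minimum* (CGM) if it minimizes $f$ on $M$. The sets of these points are $Z$ and $Z_{\rm opt}$.

**Definition 2** A random search $(x_k)$ has *asymptotic convergence* if $\operatorname{dist}(x_k,Z_{\rm opt})\to0$ in probability. It has *asymptotic reachability* if $\inf_k\operatorname{dist}(x_k,Z_{\rm opt})=0$ almost surely.

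The CSA algorithm of Wah, Chen and Wang [11,12] attacks $P_c$ through the penalty function

$$L(x,\alpha)=f(x)+\sum_{j=1}^m\alpha_j|h_j(x)|. \tag{2}$$

It makes Metropolis descents in $x$ and Metropolis ascents in $\alpha$ at a common temperature. In particular, it accepts a unit decrease of $\alpha_j$ with probability $e^{-|h_j(x)|/T}$.

This rule has an unusual consequence in continuous space. As the search approaches a solution, $|h_j(x)|$ tends to zero, and the force that keeps the penalty high disappears with it. We ask whether CSA can settle at a solution at all, and how the answer depends on the cooling schedule.

We answer this for the chain of Sect. 3.1, under assumptions (A1)–(A4) of Sect. 3.2 and for every sufficiently large penalty cap. There are three contributions.

First, we give in Sect. 4.1 a necessary and sufficient condition for CSA to settle when there are several CLMs. It covers every deterministic schedule that decreases to zero, and it involves the problem only through $n+m$.

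Second, we deduce that, when some CLM is not global, none of these schedules gives asymptotic convergence. Asymptotic reachability holds exactly when CSA does not settle. It holds for $T_k=k^{-1/\nu}(\log k)^{-\beta}$ if and only if $\beta\le2$.

Last, we determine in Sect. 4.2 the order of the mixing time at low temperature when there are several CLMs. It is polynomial in $1/T$, whereas annealing with a static penalty needs exponential time when some CLM is not global.

## 2 Previous work on annealing and penalty methods

### 2.1 Annealing of a fixed function

Hajek [5] proved that annealing on a finite, weakly reversible landscape converges to the global minima exactly when $\sum_ke^{-d/T_k}=\infty$, where $d$ is the depth of the deepest nonglobal local minimum. Trouvé [10] developed the cycle theory of nonreversible finite chains. Holley, Kusuoka and Stroock [6] treated diffusions on compact manifolds. In these settings a barrier of positive height forces logarithmic cooling.

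Faster cooling is possible when a single step can reach any part of the domain, as Bélisle [2] and Romeijn and Smith [9] showed. Other approaches use a temperature that depends on the current objective value [8], or explicit restarts [7]. The chain studied here has local steps, a deterministic schedule, and no restart rule.

Our proofs compare CSA with the successive records of a pure random search. The use of records in the analysis of random search is due to earlier authors; see Zabinsky and Smith [13]. Series tests for extremes of independent samples are also classical [1].

### 2.2 Annealing with variable penalties

Exact penalty methods [14] fix $\alpha$ above a threshold and minimize (2). Penalties can also be varied by exchanging replicas [3]. CSA instead moves them uphill in $L$, and its chain is in general not reversible.

Wah, Chen and Wang [11, Theorem 4] state that CSA has asymptotic convergence on finite spaces under logarithmic cooling. Their argument compares two states with maximal penalties by reversing a path, and it prices every edge of that path as a move of the problem variables. Excursions through lower penalties, which that comparison does not account for, drive all the results below. We do not use their theorem.

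For continuous problems, [11] reports experiments with geometric cooling. We know of no earlier convergence or reachability theorem for CSA on a continuum.

## 3 Constrained simulated annealing in continuous space

### 3.1 The Markov chain

We use the acceptance rule of [11, (25)] and uniform proposals as in [11, (24)], on a ball of fixed radius. The penalties move by unit steps in a finite range, as in [11, Example 2]. Fix an integer cap $A$ and a number $p\in(0,1)$, and let $\Lambda=\{0,\dots,A\}^m$. Step $k$ takes $(x_{k-1},\alpha_{k-1})=(x,\alpha)$ to $(x_k,\alpha_k)$ as follows.

1. With probability $p$, propose $x'$ uniformly in $B(x,r)$. Reject it if $x'\notin X$. Otherwise accept it with probability $\exp(-(L(x',\alpha)-L(x,\alpha))^+/T_k)$.
2. With probability $1-p$, choose an index $j$ and a sign uniformly, and propose $\alpha_j\pm1$. Reject it if it is out of range or if $h_j(x)=0$. Otherwise accept an increase always, and a decrease with probability $\exp(-|h_j(x)|/T_k)$.

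The chain starts in $X^\circ\times\Lambda$, where $X^\circ=\{x\in X:h_j(x)\ne0\text{ for all }j\}$. Under (A1) below, a uniformly random starting point lies in $X^\circ$, and the chain almost surely never leaves $X^\circ\times\Lambda$. We take this set as the state space.

### 3.2 Assumptions on the problem

**(A1)** The set $M$ is connected, and each set $\{h_j=0\}$ has Lebesgue measure zero.

**(A2)** Every infeasible $x\in X$ has a neighbor $x'\in X\cap B(x,r)$ with $\|h(x')\|_1<\|h(x)\|_1$.

**(A3)** Every $z\in Z$ is interior to $X$. The functions $f,h$ are $C^2$ near $z$, the matrix $Dh(z)$ has rank $m$, and the Hessian of $f|_M$ at $z$ is positive definite. Moreover, $f(y)>f(z)$ for all $y\in M$ with $0<|y-z|\le r$.

**(A4)** For every $z\in Z$ there are an index $i$, an integer $b\ge0$, and a number $b'\in(b,b+1)$ with the following two properties. Let $M_i=\{x\in X:h_j(x)=0\text{ for all }j\ne i\}$. Some $w\in M_i\cap B(z,r)$ satisfies
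$$f(w)+b|h_i(w)|<f(z),$$
and every $x\in M_i$ with $|x-z|\le r$ satisfies
$$f(x)+b'|h_i(x)|\ge f(z).$$

Assumption (A2) excludes infeasible points at which the violation cannot be reduced in one step. Assumption (A4) concerns the threshold above which the penalty on constraint $i$ makes $z$ a minimum within one step on $M_i$. If $\nabla f(z)\ne0$, some Lagrange multiplier is nonzero, and the corresponding threshold is positive. Then (A4) holds unless there is a tie, namely a threshold that is an integer or that differs between the open and the closed ball.

*Example 1* Let $X=[-2,2]^2$ and $r=1/4$, and consider

$$\min\ x_1-x_1^2\quad\text{subject to}\quad |x|-1=0.$$

The CLMs are $(1,0)$, with value $0$, and $(-1,0)$, with value $-2$. Assumptions (A1)–(A3) are immediate. Within distance $r$ of these points, $f$ falls below its value at the CLM only when $t=|x_1|-1>0$. It then falls by $t(1+t)$ and $t(3+t)$, respectively. Since $|h|\ge t$, with equality on the axis, (A4) holds with $(b,b')=(1,5/4)$ and $(3,13/4)$. □

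## 4 Asymptotic behavior of CSA

Throughout this section we assume (A1)–(A4) and $A\ge A_0$, where $A_0$ depends only on the problem and on $r$. The proofs are in the appendices.

### 4.1 Decreasing temperatures

A *schedule* is a deterministic nonincreasing sequence of positive temperatures tending to zero. Its *cooling series* is

$$\sum_{k\ge2}k^{1/\nu-1}\,T_k\log k. \tag{3}$$

**Theorem 1** *Assume (A1)–(A4) and $A\ge A_0$. For every schedule and every starting state, the following hold.*

*(a) If (3) converges, then $x_k$ converges almost surely to a CLM. Each CLM is the limit with positive probability.*

*(b) If (3) diverges, then almost surely every CLM is a limit point of $(x_k)$. Moreover,*
$$\limsup_{k\to\infty}P(|x_k-z|<\delta)\ge c_*\qquad\text{for all }z\in Z,\ \delta>0,$$
*where $c_*>0$ does not depend on the schedule, the starting state, or $\delta$.*

**Corollary 1** *Suppose in addition that some CLM is not global. Then no schedule gives asymptotic convergence, and a schedule gives asymptotic reachability if and only if (3) diverges.*

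Indeed, both cases of the theorem rule out asymptotic convergence, and case (b) gives reachability. In case (a), the search converges to a nonglobal CLM with positive probability. On that event it stays a positive distance from $Z_{\rm opt}$, because no $x_k$ is feasible.

The series has a simple informal explanation. After $k$ steps near a CLM, the best point found has penalty-function error of order $k^{-1/\nu}$, and new records arrive at rate $1/k$. A new record has $|h_i|\lesssim T_k\log k$ with probability of order $k^{1/\nu}T_k\log k$. At such a point, $\alpha_i$ has time to fall below its threshold before the next record arrives.

The search can then step off the feasible set, after which the penalty rises again. This leaves the search so high on the penalty function that it can descend along $M$ to any CLM. No uphill move in $x$ is needed, so barrier heights do not enter (3).

*Example 1 (cont'd)* Here $\nu=3/2$. For every large cap, the search comes arbitrarily close to the CGM $(-1,0)$ with probability one exactly when $\sum_k k^{-1/3}T_k\log k=\infty$. In that case it also returns forever to every neighborhood of $(1,0)$. □

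### 4.2 Fixed temperature

When $T_k\equiv T$, let $\pi_T$ be the stationary law. Let $t_{\rm mix}(T)$ be the first time at which the law of the chain, from every starting state, is within total variation distance $1/4$ of $\pi_T$.

**Theorem 2** *Assume (A1)–(A4) and $A\ge A_0$. There are $c,C>0$ such that the following hold.*

*(a) For all small $T$, the law $\pi_T$ exists and is unique, and*
$$t_{\rm mix}(T)\le C\,(T\log(1/T))^{-\nu}.$$
*If there are at least two CLMs, then also $t_{\rm mix}(T)\ge c\,(T\log(1/T))^{-\nu}$.*

*(b) For every $\delta>0$ and every $z\in Z$,*
$$\lim_{T\to0}\pi_T\big(\operatorname{dist}(x,Z)\ge\delta\big)=0,\qquad \liminf_{T\to0}\pi_T(|x-z|<\delta)\ge c.$$

Thus low temperature concentrates the search on the CLMs but eliminates none of them, however poor its objective value.

## 5 Comparison of schedules and penalty methods

Table 1 applies Theorem 1 to several schedules. The logarithmic schedule used in the analysis of [11] and the geometric schedule used in its experiments fall on opposite sides of the criterion.

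**Table 1** Behavior under (A1)–(A4), with $A\ge A_0$ and at least one nonglobal CLM

| $T_k$ for large $k$, up to a constant factor | $x_k$ converges a.s. | Asymptotic reachability |
|---|---|---|
| $1/\log k$ | no | yes |
| $k^{-\beta}$, $0<\beta<1/\nu$ | no | yes |
| $k^{-1/\nu}(\log k)^{-\beta}$, $\beta\le2$ | no | yes |
| $k^{-1/\nu}(\log k)^{-\beta}$, $\beta>2$ | yes | no |
| geometric | yes | no |

For comparison, hold every penalty at $A$. The chain becomes a Metropolis chain for $E(x)=f(x)+A\|h(x)\|_1$, and its stationary law concentrates on $Z_{\rm opt}$.

Let $z$ be a nonglobal CLM, and let $U_z$ be its cell of depth $\gamma$ from Appendix A. Up to a common normalization, $U_z$ has stationary mass at least $cT^\nu e^{-f(z)/T}$, and the flow out of it is at most $Ce^{-(f(z)+\gamma)/T}$. The usual bottleneck bound gives a mixing time of at least $cT^\nu e^{\gamma/T}$.

Allowing the penalties to decrease therefore replaces exponential mixing by polynomial mixing. The price is the loss of concentration on the global minimum, so the best point found has to be recorded.

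## 6 Conclusions

For regular equality-constrained problems with a connected feasible set, we have found the exact cooling rate that separates settling from perpetual exploration in fixed-radius CSA with a large penalty cap. When a nonglobal CLM exists, the same rate decides whether a CGM is reached with probability one, and neither regime gives asymptotic convergence.

The results are asymptotic, and their constants can be very large in terms of the dimension and the cap. They do not cover inequality constraints, constraint partitioning, or the adaptive coordinatewise steps of [11, Sect. 5.1]. We also leave open whether $\pi_T$ has a limit, and what weights it gives to the CLMs.

## Appendix A: cells and downhill paths

Write $\bar\alpha=(A,\dots,A)$, $E(x)=L(x,\bar\alpha)$, and $\ell_z(x)=E(x)-f(z)$. Let $q=p/\operatorname{vol}B(0,r)$ be the proposal density.

Positive constants $c,C$ may change from line to line. They may depend on the problem and on $r,p,A$, and on the depth $\gamma$ chosen below, but never on temperatures or times. We write $\asymp$ for equality up to such factors.

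By (A3), distinct CLMs are more than $r$ apart, so $Z$ is finite. For each $z\in Z$, the symbols $i,b,b',w$ are those of (A4).

Near $z$ use the $C^2$ coordinates $(u,v)$, where $u=h(x)$ and $v$ is the orthogonal projection of $x-z$ onto $\ker Dh(z)$. Choose an open chart $O_z\subset X\cap B(z,r)$ whose image is the product of a small cube in $u$ and a small ball in $v$. We may assume that the Jacobian is bounded above and below.

Let $F(u,v)=f(x)-f(z)$. If the chart is small enough, then $F(0,v)\asymp|v|^2$, and $|\partial F/\partial u_j|\le K$ for some $K$. For $A\ge\max(2K,2)$ we obtain on $O_z$

$$\ell_z=F(u,v)+A\|u\|_1\asymp\|u\|_1+|v|^2,\qquad \ell_z\ge\|u\|_1. \tag{4}$$

On each side of $u_1=0$, the function $\ell_z$ increases with $|u_1|$ at rate at least $A/2$.

**Lemma 1** *For all large $A$ the following hold.*

*(a) Every $x\in X\setminus Z$ has a neighbor $x'\in X\cap B(x,r)$ with $E(x')<E(x)$.*

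*(b) There are $\rho,\omega>0$ such that, for every $z\in Z$, the function $\ell_z$ is positive on $D_z\setminus\{z\}$, where $D_z=\{x\in X:|x-z|\le r+\rho\}$. Moreover,*
$$L(x,\alpha)-f(z)\ge\omega\,\ell_z(x)\qquad(x\in D_z) \tag{5}$$
*whenever $\alpha_i\ge b+1$ and $\alpha_j=A$ for $j\ne i$.*

*Proof* (a) Each $y\in M\setminus Z$ has a feasible neighbor $y'$ with $f(y')<f(y)$. The point $x'=y'$ works for all $x$ in an open neighborhood of $y$ that does not depend on $A$. For $x\in O_z\setminus\{z\}$, take $x'=z$.

The remaining points of $X\setminus Z$ form a compact set of infeasible points. By (A2) and compactness, each has a neighbor whose violation $\|h\|_1$ is smaller by a fixed positive amount. That neighbor works once $A$ is large.

(b) Fix $b''\in(b',b+1)$ and put
$$\varphi(x)=f(x)-f(z)+b''|h_i(x)|+A_1\sum_{j\ne i}|h_j(x)|.$$
We show that, for large $A_1$, $\varphi>0$ on $\{x\in X:0<|x-z|\le r\}$.

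In the chart, the point $(u_ie_i,v)$ lies in $M_i\cap B(z,r)$. By (A4),
$$\varphi\ge(b''-b')|u_i|+(A_1-K)\sum_{j\ne i}|u_j|.$$
This is positive for $u\ne0$ if $A_1>K$. For $u=0$ and $v\ne0$, we have $\varphi=F(0,v)>0$.

On the compact remainder of the closed ball, the function $f-f(z)+b''|h_i|$ is positive on $M_i$, by (A3) and (A4). Hence $\sum_{j\ne i}|h_j|$ is bounded away from zero on the subset where that function is nonpositive. A large $A_1$ makes $\varphi$ positive there too.

By continuity, $\varphi>0$ on $D_z\setminus\{z\}$ for some $\rho>0$. Take $A\ge\max(A_1,b+1)$, so that $\ell_z\ge\varphi$. Define $\omega\in(0,1]$ by $(1-\omega)b''+\omega A=b+1$. Comparing coefficients gives
$$L(x,\alpha)-f(z)\ge(1-\omega)\varphi+\omega\ell_z\ge\omega\ell_z.$$
Finally, take the smallest $\rho$ and $\omega$ over $z\in Z$. □

The sets $U_z(\varepsilon)=\{x\in D_z:\ell_z(x)<\varepsilon\}$ shrink to $z$ as $\varepsilon\to0$. Fix a small $\gamma\le1$ and call $U_z=U_z(\gamma)$ the *cell* of $z$. We take $\gamma$ small enough that:

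- $U_z\subset O_z$, and no single step joins two different cells;
- $U_z\subset B(x,r)$ and $X\cap B(x,r)\subset D_z$ for every $x\in U_z$;
- some neighborhood of $w$ lies in $B(x,r)$ for every $x\in U_z$;
- $\inf_{U_z}f>f(w)+b|h_i(w)|$.

Every sufficiently small $\gamma$ is admissible, and $A_0$ will not depend on the choice.

Define the *level* of $x$ to be $\ell_z(x)$ if $x\in U_z$, and $\gamma$ if $x$ is in no cell. Put $V_z(\varepsilon)=q\operatorname{vol}U_z(\varepsilon)$. For $0<\varepsilon\le\gamma$ and $t>0$,

$$V_z(\varepsilon)\asymp\varepsilon^\nu, \tag{6}$$
$$\operatorname{vol}\{x\in U_z(\varepsilon):|h_j(x)|\le t\}\le Ct\,\varepsilon^{\nu-1}, \tag{7}$$
$$\operatorname{vol}\{x\in U_z:\varepsilon\le\ell_z(x)<\varepsilon+t\}\le Ct\,(\varepsilon+t)^{\nu-1}. \tag{8}$$

The first two estimates follow from (4), since $m+(n-m)/2=\nu$. For (8), integrate first in $u_1$ and use the monotonicity stated after (4). In particular, level sets are null and $V_z$ is continuous. Also, from any state,

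$$P(\text{the next step proposes a point of level at most }\varepsilon)\le C\varepsilon^\nu\qquad(\varepsilon<\gamma). \tag{9}$$

Three kinds of motion have probability bounded below at all temperatures.

- A *reset* consists of $A$ proposals to raise each penalty. It leads from $(x,\alpha)$ to $(x,\bar\alpha)$ in $mA$ steps.
- An *idle step* is a proposal to raise a penalty that already equals $A$.
- A *downhill path* is a finite sequence in $X$ whose consecutive points are less than $r$ apart and along which $E$ strictly decreases. These conditions are open, and nonempty relatively open subsets of $X$ have positive volume. So the chain with $\alpha=\bar\alpha$ follows a given path, within any fixed tolerance, with probability bounded below.

For a constant $\delta_0>0$, define the *gate* of $z$ by
$$G_z=\{x\in U_z(\gamma/2):\min_j|h_j(x)|\ge\delta_0\}\times\{\bar\alpha\}.$$
By (4), its points have level at least $\delta_0$.

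**Lemma 2** *For all large $A$, there are $\delta_0,c>0$ and $N_0\ge mA$ such that the following hold at arbitrary temperatures.*

*(a) If $x\notin\bigcup_zU_z(\gamma/2)$, then from $(x,\alpha)$ the chain is in some gate after $N_0$ steps with probability at least $c$.*

*(b) Let $x\in U_z$, $\alpha_i=b$, and $\alpha_j=A$ for $j\ne i$. For each $z'\in Z$, the chain started at $(x,\alpha)$ is in $G_{z'}$ after $N_0$ steps with probability at least $c$.*

*Proof* (a) The set $Y=X\setminus\bigcup_zU_z(\gamma/2)$ is compact and contains no CLM. By Lemma 1(a) and compactness, $E$ can be decreased by a fixed positive amount in one step from every point of $Y$.

Each point of $Y$ therefore starts a downhill path that ends in some $U_z(\gamma/2)$. After a perturbation, the endpoint lies in $X^\circ$. The same path works for nearby starting points, so finitely many paths cover $Y$. Perform a reset, follow the appropriate path closely, and pad with idle steps.

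(b) Since $M$ is connected, there are feasible points $y_0=z,\dots,y_J=z'$ with $|y_{t+1}-y_t|<r/2$. Choose infeasible $y_t'\in X$ with $|y_t'-y_t|<r/4$ and $|y_0'-z|<r-|w-z|$.

We have $h_i(w)\ne0$, since otherwise $w$ would be a better feasible neighbor of $z$. Let $f_{\max}=\max_Xf$. For large $A$, the values $E(w)$ and $E(y_t')$ all exceed $f_{\max}+2$.

By the intermediate value theorem, there are points $x^t$ on the segments $[y_t,y_t']$ with
$$f_{\max}+2>E(x^0)>\dots>E(x^J)>f_{\max}+1.$$
The sequence $w,x^0,\dots,x^J$, followed by a point of $U_{z'}(\gamma/2)\cap X^\circ$ close to $z'$, is a downhill path.

From $(x,\alpha)$, every proposal in a fixed small neighborhood of $w$ is accepted, because
$$L(w,\alpha)=f(w)+b|h_i(w)|<\inf_{U_z}f\le L(x,\alpha).$$
Make such a move, perform a reset, follow the path, and pad with idle steps.

Only finitely many paths occur in (a) and (b), so common values of $N_0,\delta_0,c$ exist. □

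We take $A_0$ large enough for (4) and Lemmas 1 and 2.

## Appendix B: trapping and release

The *record process* $(\xi_a)_{a\ge0}$ in $U_z$ is defined as follows. At each step, independently, a point is offered with the defective density $q$ on $U_z$. It replaces the current point if its level is lower; we then call it a record.

For $\ell_z(y)<\ell_z(\xi_0)$, the density of a record at $y$ at step $a$ is

$$q\,(1-V_z(\ell_z(y)))^{a-1}, \tag{10}$$

and the density of $\xi_a$ at $y$ is $a$ times (10). Also $P(\ell_z(\xi_a)\ge\varepsilon)\le(1-V_z(\varepsilon))^a$. Thus $\xi_a\to z$ almost surely, and the convergence in probability is uniform in $\xi_0$.

Define
$$H(s,N)=\sum_{a=1}^Na^{1/\nu-1}\log(a+1)\,T_{s+a},\qquad g(N)=N^{1/\nu}\log N.$$
For nonincreasing temperatures, $H$ is nonincreasing in $s$. We will often use
$$\sum_{a\le N}a^{1/\nu-1}\log(a+1)\le Cg(N)\qquad(N\ge2).$$

**Lemma 3** (trapping) *Suppose the temperatures are nonincreasing and the chain is in $G_z$ at time $s$. For $1\le N\le\infty$, it can be coupled with the record process started at $\xi_0=x_s$ so that*
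$$P\big((x_{s+a},\alpha_{s+a})\ne(\xi_a,\bar\alpha)\text{ for some }a\le N\big)\le CH(s,N).$$

*Proof* Consider a state $(y,\bar\alpha)$ with $\ell=\ell_z(y)<\gamma/2$. Moves to lower levels have exactly the same law as in the record process. Call every other accepted move *irregular*, and couple the two processes until the first irregular move.

At temperature $T$, the probability of an irregular move is at most
$$d_T(y)=\sum_je^{-|h_j(y)|/T}+CT(\ell+T)^{\nu-1}.$$
The sum accounts for decreases of penalties. For uphill moves inside $U_z$, apply (8) to successive shells of width $T$, whose acceptance probabilities decay geometrically. Moves out of $U_z$ contribute at most $e^{-\gamma/(2T)}\le CT^\nu$.

The bound $d_T$ increases with $T$, and the mean wait for the next record is $1/V_z(\ell)$. So if all later temperatures are at most $T$, the probability of an irregular move before the next record is at most
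$$\psi_T(y)=\min\{1,d_T(y)/V_z(\ell)\}\le\sum_j\min\{1,C\ell^{-\nu}e^{-|h_j(y)|/T}\}+CT/\ell.$$
At the initial point, which lies in the gate, this is at most $CT_{s+1}$.

Summing over later records with (10), the probability that the coupling fails is at most
$$CT_{s+1}+\sum_{a=1}^Nq\int_{U_z}(1-V_z(\ell_z(y)))^{a-1}\psi_{T_{s+a}}(y)\,dy. \tag{11}$$

Split the integral into layers $\varepsilon/2\le\ell_z<\varepsilon$, where $\varepsilon=\gamma,\gamma/2,\dots$. By (6) and (7), the integral of $\psi_T$ over one layer is at most
$$C\varepsilon^{\nu-1}\Big(T+\int_0^\infty\min\{1,C\varepsilon^{-\nu}e^{-t/T}\}\,dt\Big)\le CT\varepsilon^{\nu-1}\log(2/\varepsilon).$$
On this layer the first factor of the integrand in (11) is at most $Ce^{-ca\varepsilon^\nu}$.

Since $\nu>1$, the sum over layers is dominated by those with $\varepsilon\asymp a^{-1/\nu}$:
$$\sum_\varepsilon\varepsilon^{\nu-1}\log(2/\varepsilon)\,e^{-ca\varepsilon^\nu}\le Ca^{1/\nu-1}\log(a+1).$$
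Substituting in (11) proves the lemma. □

**Lemma 4** (release) *There are $\kappa_0\in(0,1]$, $c>0$, and $N_*$ with the following property. Let $N\ge N_*$. Suppose that steps $s+1,\dots,s+4N$ have temperatures in $[T^-,T^+]$, with $T^+g(N)\le\kappa_0$. Put $\varepsilon=N^{-1/\nu}$ and $\eta=T^-g(N)$, and let $z'\in Z$.*

*(a) From a state of level greater than $\varepsilon$ at time $s$, the chain visits $G_{z'}$ during $(s,s+2N]$ with probability at least $c\eta$. For this part, the temperature bounds are needed only up to time $s+2N$.*

*(b) From any state at time $s$, the chain visits $G_{z'}$ during $(s,s+4N]$ with probability at least $c\eta^{\nu+1}$.*

*Proof* Take $N_*$ so large that $\varepsilon<\delta_0$ and $2\varepsilon/\omega<\gamma$. Put
$$\theta=\frac{T^-\log N}{4A}=\frac{\eta\varepsilon}{4A}.$$
At a point with $|h_i|\le\theta$, any prescribed sequence of at most $A$ admissible decreases of $\alpha_i$ occurs with probability at least
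$$\Big(\frac{1-p}{2m}\Big)^Ae^{-A\theta/T^-}\ge cN^{-1/4}. \tag{12}$$

(a) For a small constant $c_1\le1$, take $\kappa_0\le c_1$ and define
$$R_z=\{x\in U_z(\varepsilon):|h_i(x)|\le\theta,\ |h_j(x)|\ge c_1\varepsilon\text{ for }j\ne i\}.$$
By (4), this set contains the region
$$|u_i|\le\theta,\qquad c_1\varepsilon\le|u_j|\le2c_1\varepsilon\ \ (j\ne i),\qquad |v|^2\le c_1\varepsilon.$$
Hence $\operatorname{vol}R_z\ge c\theta\varepsilon^{\nu-1}\ge c\eta/N$.

*Landing in $R_z$.* Divide the first $N$ steps into rounds of length $N_0+1$. Suppose a round starts at a level greater than $\varepsilon$.

With probability at least $c$, after $N_0$ steps the chain is in a cell, at a level greater than $\varepsilon$, with penalties $\bar\alpha$. This follows from Lemma 2(a) if the round starts outside $\bigcup_zU_z(\gamma/2)$, and from a reset and idle steps otherwise. A proposal in the corresponding $R_z$ is then accepted. So the round ends in $\bigcup_zR_z\times\{\bar\alpha\}$ with probability at least $c\eta/N$.

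By (9), the level stays above $\varepsilon$ until the start of any given round with probability at least $(1-C/N)^N\ge c$. The events that this happens and that the round then ends in $\bigcup_zR_z\times\{\bar\alpha\}$ are disjoint for different rounds. Summing, such a landing occurs by time $s+N$ with probability at least $c\eta$.

*Lowering the penalty.* Start from $(x,\bar\alpha)$ with $x\in R_z$. Consider the phase during which $x$ is unchanged, $\alpha_j=A$ for $j\ne i$, and $\alpha_i\ge b+1$.

In each step of this phase, a penalty other than $\alpha_i$ decreases with probability at most
$$e^{-c_1\varepsilon/T^+}\le N^{-c_1/\kappa_0}\le1/N.$$

Next we bound moves of $x$. We have $L(x,\alpha)-f(z)<\varepsilon$. By (5), a proposal $x'$ with $\ell_z(x')\ge2\varepsilon/\omega$ raises $L$ by at least $\varepsilon$, so it is accepted with probability at most $e^{-\varepsilon/T^+}\le1/N$. By (6), the remaining points are proposed with probability at most $C/N$.

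The phase therefore ends in one of these two ways within $\sqrt N$ steps with probability at most $C/\sqrt N$. By (12), it lasts longer than $\sqrt N$ steps with probability at most $(1-cN^{-1/4})^{c\sqrt N}$. For large $N$, with probability at least $1/2$ it ends within $\sqrt N$ steps because $\alpha_i$ reaches $b$.

Now apply Lemma 2(b). The total time is at most $N+\sqrt N+N_0\le2N$.

(b) By (a), it suffices to reach a level greater than $\varepsilon$ by time $s+2N$ with probability at least $c\eta^\nu$.

From a level in $(\theta,\varepsilon]$, a reset followed by a proposal in $U_z(\theta)$ leads to a level below $\theta$. By (6), this has probability at least $c\theta^\nu\ge c\eta^\nu/N$. Thus the level is outside $(\theta,\varepsilon]$ at some time in $[s,s+N]$ with probability at least $1-e^{-c\eta^\nu}\ge c\eta^\nu$.

Suppose that the level is then at most $\theta$. By (4), $|h_i(x)|\le\theta$. A reset, the lowering of $\alpha_i$ to $b$, and the route of Lemma 2(b) together change $x$ within a bounded number of steps. By (12), they have probability at least $cN^{-1/4}$.

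Hence $x$ changes within $\sqrt N$ steps with probability tending to one as $N\to\infty$. By (9), the probability that any point of level at most $\varepsilon$ is proposed during these steps is at most $C/\sqrt N$. So for large $N$, with probability at least $1/2$, the level exceeds $\varepsilon$ within $\sqrt N$ steps. □

## Appendix C: proof of Theorem 1

Let $\mathcal F_k$ be the history up to time $k$. We use Lévy's zero–one law [4]: for every event $\Gamma$ determined by the trajectory, $P(\Gamma\mid\mathcal F_k)\to\mathbf 1_\Gamma$ almost surely.

**(a)** If (3) converges, then $H(s,\infty)\to0$ as $s\to\infty$, by dominated convergence. By Lemma 3, a chain that is in $G_z$ at a sufficiently late time converges to $z$ with probability at least $1/2$.

Let $\Gamma$ be the event that $x_k$ converges to a CLM. By Lemma 2(a), for all large $k$,
$$P(\Gamma\mid\mathcal F_k)\ge c\quad\text{on the event }\Big\{x_k\notin\bigcup_zU_z(\gamma/2)\Big\}.$$
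By the zero–one law, almost surely on $\Gamma^c$ the search eventually stays in $\bigcup_zU_z(\gamma/2)$. It then stays in a single cell, because no step joins two cells.

Apply this along a sequence of depths $\gamma\to0$. It shows that $x_k$ converges to a CLM almost surely on $\Gamma^c$, so $P(\Gamma^c)=0$.

Now fix $z'\in Z$. From any starting state, the following sequence has positive probability: enter a cell by Lemma 2(a) if necessary, reset, lower $\alpha_i$ to $b$, and reach $G_{z'}$ by Lemma 2(b). With positive probability the chain then idles until a sufficiently late time. Hence it converges to $z'$ with positive probability.

**(b)** We prove that, given any state at any time $s$,
$$\limsup_{k\to\infty}P(|x_k-z|<\delta\mid x_s,\alpha_s)\ge c_*\qquad(z\in Z,\ \delta>0). \tag{13}$$
This suffices. By the reverse Fatou lemma, the event that $|x_k-z|<\delta$ infinitely often then has conditional probability at least $c_*$ given every $\mathcal F_s$. By the zero–one law, it has probability one.

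Fix a small $\kappa\le\kappa_0$ and define
$$\tau(T)=\max\{N:Tg(N)\le\kappa\}.$$
Since $g(N+1)/g(N)\to1$ and $g(2N)/g(N)\to2^{1/\nu}<2$, for small $T$ we have
$$Tg(\tau(T))\ge\kappa/2,\qquad \tau(T/2)\ge2\tau(T),\qquad \tau(T)\asymp(T\log(1/T))^{-\nu}. \tag{14}$$

In the applications of Lemma 3 below and in Appendix D(a), we will have $H\le C'\kappa$, with $C'$ depending only on $\nu$. We choose $\kappa$ so that the resulting failure probability is at most
$$\beta_0=e^{-6}/4.$$
Write $\tau_t=\tau(T_t)$. There are two cases.

*Case 1: $T_{t+4\tau_t}\ge T_t/2$ for infinitely many $t$.*

Take a large such $t$ and put $N=\tau_t$. Lemma 4(b), with $\eta\ge\kappa/4$, shows that the chain visits $G_z$ during $(t,t+4N]$ with probability at least $c$.

From the first such visit until time $t+5N$, we have $H\le CT_tg(N)\le C'\kappa$. By Lemma 3, with conditional probability at least $1-\beta_0$, the point $x_{t+5N}$ equals that of a record process of age at least $N$. Since $N\to\infty$ with $t$, (13) follows.

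*Case 2: $T_{t+4\tau_t}<T_t/2$ for all large $t$.*

Starting from a large $t_0$, put $t_{j+1}=t_j+4\tau_{t_j}$. By (14), $\tau_{t_{j+1}}\ge2\tau_{t_j}$. For $t_j\le k<t_{j+1}$ we therefore have
$$k\le t_0+8\tau_{t_j}\le t_0+8\tau_k.$$
Thus $\tau_k\ge k/9$ for all large $k$.

Starting from a large $s_0$, define
$$N_l=\lfloor s_l/9\rfloor,\qquad s_{l+1}=s_l+2N_l,\qquad \eta_l=T_{s_{l+1}}g(N_l).$$
Then $\eta_l\le T_{s_l}g(N_l)\le\kappa$. The terms of (3) in the block $(s_l,s_{l+1}]$ sum to at most $CT_{s_l}g(N_l)\le C\eta_{l-1}$. Since (3) diverges, so does $\sum_l\eta_l$.

For every large $l_1$ we can therefore choose $l_2\ge l_1$ with
$$\kappa\le\sum_{l=l_1}^{l_2}\eta_l\le2\kappa.$$
Let $W$ be the event that $G_z$ is visited during $(s_{l_1},s_{l_2+1}]$. All probabilities below are conditional on the state at time $s$.

That state has positive level, since $x_s\in X^\circ$. By (9), for all large $l$,
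$$P\big(\text{the level at time }s_l\text{ exceeds }N_l^{-1/\nu}\big)\ge(1-C/N_l)^{s_l}\ge c_0,$$
where $c_0>0$ does not depend on the state.

With probability at least $c_0-P(W)$, this event holds and there has been no visit to $G_z$ during $(s_{l_1},s_l]$. By Lemma 4(a), the first visit counted by $W$ occurs in block $l$ with probability at least $(c_0-P(W))\,c\eta_l$. Summing over $l_1\le l\le l_2$ gives
$$P(W)\ge\frac{c_0c\kappa}{1+c\kappa}.$$

From this first visit until time $s_{l_2+2}$, monotonicity of $H$ gives
$$H\le H(s_{l_1},s_{l_2+2}-s_{l_1})\le C\sum_{l=l_1}^{l_2+1}T_{s_l}g(N_l)\le C\Big(\kappa+\sum_{l=l_1}^{l_2}\eta_l\Big)\le C'\kappa.$$
By Lemma 3, with conditional probability at least $1-\beta_0$, the point $x_{s_{l_2+2}}$ equals that of a record process of age at least $2N_{l_2+1}$. Letting $l_1\to\infty$ proves (13).

In both cases the lower bound is independent of the schedule, the state, and $\delta$. □

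## Appendix D: proof of Theorem 2

**(a)** Let $T$ be small, put $N=\tau(T)$, and fix $z\in Z$. Let $P_T$ be the transition kernel. By Lemma 4(b) and (14), from any state the chain visits $G_z$ by time $4N$ with probability at least some $c_2>0$.

Condition on the time and place of the first visit. By Lemma 3, the law at time $5N$ is within total variation distance $\beta_0$ of the law of $(\xi_a,\bar\alpha)$, for some $a\in[N,5N]$.

Choose $\varepsilon'$ with $V_z(\varepsilon')=1/N$, and put $S=U_z(\varepsilon')$. For small $T$ we have $\varepsilon'<\delta_0$. By (10), the density of $\xi_a$ on $S$ is at least
$$Nq(1-1/N)^{5N}\ge e^{-6}/\operatorname{vol}S.$$
Let $\mu$ be the uniform law on $S\times\{\bar\alpha\}$. For every state $y$ and every measurable set $\Gamma$, it follows that
$$P_T^{5N}(y,\Gamma)\ge c_2\big(e^{-6}\mu(\Gamma)-\beta_0\big). \tag{15}$$

Apply (15) to $\Gamma^c$ from one state $y$, and to $\Gamma$ from another state $y'$. This gives
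$$P_T^{5N}(y,\Gamma)-P_T^{5N}(y',\Gamma)\le1-c_2e^{-6}/2.$$
Hence $P_T^{5N}$ contracts total variation distance by a fixed factor. There is thus a unique stationary law, and $t_{\rm mix}(T)\le CN$.

If $z\ne z'$ are CLMs, start one chain in $G_z$ and another in $G_{z'}$. By Lemma 3, each is in its own cell at time $N$ with probability at least $1-\beta_0$. Their laws are then more than $1/2$ apart, so $t_{\rm mix}(T)>N$. Part (a) follows from (14).

**(b)** Integrating (15) against $\pi_T$, with $\Gamma=S\times\{\bar\alpha\}$, gives
$$\pi_T(x\in S)\ge\tfrac34c_2e^{-6}.$$
Since $S$ shrinks to $z$ as $T\to0$, this proves the second assertion.

For the first assertion, fix any sufficiently small depth $\gamma$, and let $Y=X\setminus\bigcup_zU_z(\gamma/2)$. Put $N'=\lfloor1/T\rfloor$, so that $Tg(N')\to0$. Run the chain in stationarity, and let $W_k$ be the event that $x_k\in Y$ and that $x_t\notin Y$ for all $k+N_0\le t\le k+N'$.

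By Lemmas 2(a) and 3, $P(W_k)\ge c\,\pi_T(x\in Y)$ for small $T$. At most $N_0$ of the events $W_0,\dots,W_{N'}$ can occur together. Therefore
$$\pi_T(x\in Y)\le\frac{N_0}{c(N'+1)}\longrightarrow0.$$
The cells shrink to $Z$ as $\gamma\to0$, which completes the proof. □
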